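\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sv}{\mathrm{sv}}

\begin{document}

\begin{flushleft}
{\Large\bf How Small Must the Softening Constant Be? A Sharp Worst-case Law for Accelerated Cross-validation with Total Variation}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The approximate cross-validation formula of Obuchi, Ikeda, Akiyama and Kabashima for $\ell_1$ and isotropic total variation penalties is derived in a singular limit. In practice it is evaluated with a finite softening constant $\delta$ and a finite threshold $\theta$ for merging pixels. We determine the worst-case error that this causes. Take $N$ pixels, $M\le N$ measurements and independent noise with bounded density, and measure $\delta+\theta$ in units set by the noise, the penalty and the norm of the measurement matrix. With probability at least $1-e^{-N}$, whenever the limiting formula is defined, the total error in its $M$ leverages is $O(N/\log\frac1{\delta+\theta})$ for small $\delta+\theta$. This holds for every image and every measurement matrix. A construction with uniform noise and a specially designed matrix attains the order $\min\{M,N/\log\frac1{\delta+\theta}\}$, both for the leverages and for the estimated cross-validation error, provided that the side of the image exceeds a constant times $\log\frac1{\delta+\theta}$. In this range, the number of digits needed in the two constants is proportional, in the worst case, to the number of pixels per measurement.

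\section{Introduction}
Images are often reconstructed from fewer measurements than they have pixels. A standard approach is least squares with an $\ell_1$ penalty and a total variation (TV) penalty~\cite{ROF}, whose weights are selected by cross-validation (CV). Literal CV requires many reconstructions. Extending a result for the $\ell_1$ penalty~\cite{OK}, Obuchi, Ikeda, Akiyama and Kabashima~\cite{OIAK} obtained a formula that approximates the leave-one-out (LOO) error from a single reconstruction, and applied it to super-resolution imaging of black holes.

The formula that they derive differs from the one that they compute. The derivation softens the TV by a constant $\delta$ and lets $\delta\to0$, which locks pixels of exactly equal value into clusters. The computation keeps $\delta>0$ in the Hessian and forms the clusters with a threshold $\theta$. In their experiments the outcome hardly depends on either constant, although raising $\theta$ reduces the number of clusters and isolated pixels from $5733$ to $1408$ \cite[Table 2]{OIAK}. The computed clusters therefore need not resemble the exact ones. How small must $\delta$ and $\theta$ be for the computed formula to be close to the derived one, and must they shrink as the image grows?

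The theory developed since then mainly compares the limiting formula with literal CV. For Gaussian measurement matrices and strongly convex costs, this has been done for smooth penalties~\cite{RM}, the elastic net~\cite{Auddy}, block-separable penalties~\cite{Bellec1,Lin} and general convex penalties~\cite{Bellec2}. Closer to our question, Vaiter et al.~\cite{Vaiter} identified the limiting matrix with the Jacobian of the fitted values for almost all data. Wang et al.~\cite{Wang} proved, in fixed dimension and under nondegeneracy assumptions, that smoothed formulas converge for several nonsmooth penalties. Auddy et al.~\cite{Auddy} used smoothing of the $\ell_1$ norm as a proof device in high dimensions. We know of no bound on the error due to $\delta$ and $\theta$ that is uniform in the dimension, and of no lower bound.

In this paper we give both, and they match. Theorem~\ref{thm:upper} bounds the total error in the leverages by a constant times $N/\log(1/\varepsilon)$, where $\varepsilon$ is $\delta+\theta$ in dimensionless form. It assumes $M\le N$, independent noise with bounded density, and the invertibility needed to define the limiting formula. It requires no random design, ridge term or separation between vanishing and nonvanishing TV terms, and it allows for solver error. Theorem~\ref{thm:lower} shows that the logarithm is unavoidable over general measurement matrices. In its example the limiting formula agrees with literal CV, whereas the computed formula is wrong by a constant factor unless $\delta+\theta$ is exponentially small in $N/M$.

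\section{Problem setting}
Let $x\in\R^N$ be a square image, let $A\in\R^{M\times N}$, and let $y=Ax_0+\xi$. Write $D_ix\in\R^2$ for the differences from pixel $i$ to its right and lower neighbors, a missing neighbor contributing $0$. Then $\sum_i\|D_iu\|^2\le8\|u\|^2$. Put
\[
t_i(x)=\|D_ix\|,\qquad t_i^\delta(x)=\sqrt{t_i(x)^2+\delta^2}.
\]
The reconstruction $\hat x$ minimizes
\begin{equation}\label{eq:cost}
\tfrac12\|y-Ax\|^2+\lambda_{\ell_1}\|x\|_1+\lambda_T\sum_i t_i(x),
\end{equation}
where $\lambda_{\ell_1}\ge0$ and $\lambda_T>0$. Its residual is $r=y-A\hat x$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_*$ is the trace norm. The letters $C$ and $c$ denote positive absolute constants.

For a subspace $W\subset\R^N$ and a nonnegative quadratic form $q$, define a symmetric matrix $H[W,q]$ by
\begin{equation}\label{eq:var}
w^\top(I-H[W,q])w=\min_{u\in W}\bigl\{\|w-Au\|^2+q(u)\bigr\},\qquad w\in\R^M.
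\end{equation}
It satisfies $0\preceq H[W,q]\preceq I$, and its range lies in that of $A$. Its diagonal entries are called leverages. For $g=tz$ with $t\ge0$ and $z$ a unit vector, the Hessian of $g\mapsto\sqrt{\|g\|^2+\delta^2}$ is the form
\begin{equation}\label{eq:hess}
\mathsf K_g^\delta(v)=\frac{(z^\perp\cdot v)^2}{(t^2+\delta^2)^{1/2}}+\frac{\delta^2(z\cdot v)^2}{(t^2+\delta^2)^{3/2}},
\end{equation}
where $z^\perp$ is $z$ rotated by a right angle.

\paragraph{The limiting formula.}
The \emph{pattern} of $\hat x$ consists of the signs of its pixels and the set $Z=\{i:t_i(\hat x)=0\}$. Let
\[
V=\{u:\ u_i=0\text{ if }\hat x_i=0,\ \ D_iu=0\text{ if }i\in Z\},\qquad
Q(u)=\lambda_T\sum_{i\notin Z}\mathsf K^0_{D_i\hat x}(D_iu).
\]
The formula of \cite{OIAK} is
\begin{equation}\label{eq:formula}
\cE=\frac12\sum_{\mu=1}^M\frac{r_\mu^2}{(1-H_{\mu\mu})^2},\qquad H=H[V,Q].
\end{equation}
Indeed, the indicators of the nonzero clusters and isolated pixels form a basis of $V$. In this basis, $\|Au\|^2+Q(u)$ is their merged Hessian $\bar F$, the matrix $A$ is their merged matrix $\bar A$, and $H=\bar A\bar F^{-1}\bar A^\top$. We call $\hat x$ \emph{regular} if $\bar F$ is invertible. A unique minimizer is regular, because the cost is locally affine along a null vector of $\bar F$.

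\paragraph{The computed formula.}
Fix $\delta,\theta\ge0$ with $\Delta=\delta+\theta>0$. Suppose that a solver returns $\tilde x$ with
\[
\|\tilde x-\hat x\|_\infty\le\nu\le\theta/6 .
\]
As in \cite{OIAK}, the linked terms are $\cL=\{i:t_i^\delta(\tilde x)\le\delta+\theta\}$. The killed pixels may be any set $K$ with
\[
\{i:\hat x_i=0\}\subset K\subset\{i:|\hat x_i|\le2\Delta\},
\]
for example $K=\{i:|\tilde x_i|\le\theta\}$. We call such a pair $(\tilde x,K)$ \emph{admissible}. Define
\[
\tilde V=\{u:\ u_i=0\text{ on }K,\ \ D_iu=0\text{ on }\cL\},\qquad
\tilde Q(u)=\lambda_T\sum_{i\notin\cL}\mathsf K^\delta_{D_i\tilde x}(D_iu).
\]
Let $\tilde H=H[\tilde V,\tilde Q]$, and let $\tilde\cE$ be \eqref{eq:formula} with $\tilde H$ in place of $H$. The procedure in \cite{OIAK} discards clusters that contain a killed pixel. We take this to mean that all pixels of such a cluster are killed.

If all the factors $1-H_{\mu\mu}$ and $1-\tilde H_{\mu\mu}$ are at least $\gamma>0$, the mean value theorem gives
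\begin{equation}\label{eq:cve}
|\tilde\cE-\cE|\le\gamma^{-3}\|r\|_\infty^2\sum_\mu|\tilde H_{\mu\mu}-H_{\mu\mu}|.
\end{equation}
The last sum is at most $\|\tilde H-H\|_*$, which is at most $M$.

\paragraph{The softened system.}
The derivation in \cite{OIAK} also uses a minimizer $\hat x^\delta$ of \eqref{eq:cost} with $t_i^\delta$ in place of $t_i$, for $\delta>0$. Let $H^\delta=H[W,q]$, where $W$ consists of the images supported on the support of $\hat x^\delta$ and $q(u)=\lambda_T\sum_i\mathsf K^\delta_{D_i\hat x^\delta}(D_iu)$. We call $\hat x^\delta$ regular if $\|Au\|^2+q(u)$ is positive definite on $W$.

\section{Error bound for finite softening and threshold}
\begin{theorem}\label{thm:upper}
Let $M\le N$, let $A$ and $x_0$ be fixed, and let the $\xi_\mu$ be independent with densities bounded by $1/\sigma$. Suppose that
\[
\varepsilon:=\frac{\lambda_T\Delta+\|A\|^2\Delta^2}{\sigma^2}\le\frac12 .
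\]
Each of the following holds with probability at least $1-e^{-N}$.
\begin{enumerate}
\item[(a)] For every regular minimizer $\hat x$ and every admissible $(\tilde x,K)$,
\begin{equation}\label{eq:upper}
\|\tilde H-H\|_*\le\frac{CN}{\log(1/\varepsilon)}+15M\frac{\nu}{\delta},
\end{equation}
where the last term is $0$ if $\nu=0$. For $\nu=0$, all but $CN/\log(1/\varepsilon)$ eigenvalues of $\tilde H-H$ have magnitude at most $C\varepsilon^{1/8}$.
\item[(b)] If $\delta>0$, then $\|H^\delta-H\|_*\le CN/\log(1/\varepsilon)$ for all regular minimizers $\hat x$ and $\hat x^\delta$.
\end{enumerate}
\end{theorem}

Part (b) shows that the limit $\delta\to0$ is uniform in $N$ after division by $N$. Part (a) supports the advice in \cite{OIAK} to keep the solver error well below $\delta$. For an exact solution, it also shows that their further condition $\theta\ll\delta$ is not needed for this bound.

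The proof has two steps. First, a bounded algebraic function of noisy data cannot have a large derivative in many directions. Second, $H$ and $\tilde H$ can differ appreciably only in directions where one particular function of this kind has a large derivative.

\subsection{Counting sensitive directions}
We use Milnor's bound~\cite{Milnor}: a subset of $\R^n$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components. Combining such counts with integral geometry is a familiar method in quantitative Sard theory~\cite{YC}. The passage from a determinant bound to a logarithmic count of singular values resembles L\"uck's argument~\cite{Lueck}. Write $\sv_j$ for the $j$th largest singular value.

\begin{lemma}\label{lem:count}
Let $y$ be as in Theorem~\ref{thm:upper}, let $U\subset\R^M$ be open, and let $\Phi:U\to\R^m$ be $C^1$, with $m\le4N$. Suppose that a system of polynomial equations of degree at most $3$, in $(y,v)$ and at most $20N$ auxiliary variables, is solvable for $y\in U$ exactly when $v=\Phi(y)$. Then, for $1\le j\le\min\{M,m\}$,
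\[
\mathbb E\Bigl[\sv_j(\Phi'(y))^j\,\mathbf 1\{y\in U,\ \|\Phi(y)\|^2\le4N\}\Bigr]\le e^{CN}\sigma^{-j}.
\]
\end{lemma}

\begin{proof}
Choose a set $I$ of $j$ components of $\Phi$ and a set $J$ of $j$ coordinates of $y$. Fix the other coordinates and consider $y_J\mapsto\Phi_I(y)$. Adding the equations $v_I=\text{const}$ to the given system defines an algebraic set with at most $e^{CN}$ components. Its projection to $y_J$ has no more components. A preimage in $U$ with nonzero Jacobian is an isolated point of this projection, so there are at most $e^{CN}$ such preimages.

The ball of radius $2\sqrt N$ in $\R^j$ has volume at most $(8\pi eN/j)^{j/2}\le e^{CN}$. The area formula therefore gives
\[
\int_{y\in U,\ \|\Phi\|^2\le4N}\bigl|\det\Phi'(y)_{IJ}\bigr|\,dy_J\le e^{CN}.
\]
The conditional density of $y_J$ is at most $\sigma^{-j}$. By the Cauchy--Binet formula,
\[
\sv_j^j\le\sv_1\cdots\sv_j\le\sum_{I,J}|\det\Phi'_{IJ}|.
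\]
There are at most $2^{5N}$ pairs $(I,J)$, and the lemma follows.
\end{proof}

We will apply the lemma to deterministic families of at most $e^{CN}$ maps. By summing over the family and using Markov's inequality, we find that with probability at least $1-e^{-N}$, every map in the family with $y\in U$ and $\|\Phi(y)\|^2\le4N$ satisfies $\sv_j(\Phi'(y))\le e^{C_0N/j}/\sigma$. Here $C_0$ is an absolute constant. We choose
\begin{equation}\label{eq:choice}
j=\Bigl\lceil\frac{4C_0N}{\log(1/\varepsilon)}\Bigr\rceil,
\qquad\text{so that}\qquad
\sv_j(\Phi'(y))\le\kappa:=\frac{\varepsilon^{-1/4}}{\sigma}.
\end{equation}
If $j>M$, Theorem~\ref{thm:upper} is trivial. We assume $j\le M$ from now on.

\subsection{Handling the clusters}
We now prove part (a).

\paragraph{Removing the solver error.}
We have $\|D_i(\tilde x-\hat x)\|\le3\nu\le\theta/2$. Hence
\begin{equation}\label{eq:links}
Z\subset\cL,\qquad t_i(\hat x)\le2\Delta\ \ (i\in\cL),\qquad t_i^\delta(\hat x)\ge\Delta/2\ \ (i\notin\cL).
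\end{equation}
In particular, $\tilde V\subset V$. Using the cross product in $\R^3$, we can rewrite \eqref{eq:hess} as
\[
\mathsf K_g^\delta(v)=\frac{\|(g,\delta)\times(v,0)\|^2}{\|(g,\delta)\|^3}.
\]
The two norms here are at least $\delta\|v\|$ and $\delta$. Moving $g$ by at most $3\nu$ thus changes each by a factor of at most $1+3\nu/\delta$, and changes the form by a factor of at most $e^{15\nu/\delta}$. By \eqref{eq:var}, the same holds for $I-\tilde H$. Replacing $\tilde x$ by $\hat x$ in $\tilde Q$, with $\cL$ and $K$ fixed, therefore changes $\tilde H$ by at most $15\nu/\delta$ in operator norm. This accounts for the last term of \eqref{eq:upper}, and we make this replacement below.

\paragraph{A family of bounded maps.}
Fix a pattern and two sets $\cL$ and $K$. There are at most $24^N$ choices. Let $U$ be the set of $y$ for which the cost restricted to $V$ has a regular minimizer $x(y)$ with this pattern. Such a minimizer is unique in $V$ by convexity. The implicit function theorem shows that $U$ is open and $x(y)$ is smooth. For $i\notin Z$, write $D_ix(y)=t_iz_i$ with $t_i>0$ and $\|z_i\|=1$.

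The linked clusters can be very large, so we cut them into pieces. Join each $i\in\cL$ to its right and lower neighbors, and take a rooted spanning forest of this graph. Its degrees are at most $4$. Put $\ell=\lceil\varepsilon^{-1/8}\rceil$ and repeatedly cut off a minimal rooted subtree with at least $\ell$ vertices. This deletes at most $N/\ell$ edges and leaves connected pieces with at most $4\ell$ pixels.

Define a linear map $P$ as follows. On a piece meeting $K$, let $Pu=0$. On any other piece, let $Pu$ be the value of $u$ at one fixed pixel of that piece. If $Pu$ agrees across the deleted edges, then $Pu\in\tilde V$. Now set
\begin{equation}\label{eq:Phi}
\Phi(y)=\Bigl((z_i)_{i\notin Z},\ (\rho_i)_{i\notin Z},\ \frac{x-Px}{8\ell\Delta}\Bigr),
\qquad \rho_i=\sqrt{\frac{\Delta}{t_i+\Delta}} .
\end{equation}

This map satisfies the hypothesis of Lemma~\ref{lem:count}. Membership of $x$ in $V$ and stationarity on $V$ are linear equations in $(y,x,z)$. The remaining equations are
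\[
D_ix=t_iz_i,\qquad \|z_i\|^2=1,\qquad \rho_i^2(t_i+\Delta)=\Delta .
\]
Each sign condition $f>0$ on $t_i$, $\rho_i$ or $\pm x_i$ is written as $fb^2=1$ with a new variable $b$.

For the choice that corresponds to $\hat x$ and an admissible pair, \eqref{eq:links} and the condition on $K$ give $\|\hat x-P\hat x\|_\infty\le8\ell\Delta$. All components of $\Phi(y)$ then lie in $[-1,1]$, so \eqref{eq:choice} applies. Consequently, there is a subspace $W\subset\R^M$ of codimension at most $j-1+N/\ell$ on which
\begin{equation}\label{eq:good}
\|\Phi'(y)w\|\le\kappa\|w\|,\qquad P\,x'(y)w\in\tilde V .
\end{equation}

Fix a unit vector $w\in W$, and denote derivatives in the direction $w$ by dots. Put $u=\dot x$ and $e=w-Au$. Then $\dot t_i=z_i\cdot D_iu$ and $\dot z_i=z_i^\perp(z_i^\perp\cdot D_iu)/t_i$. Differentiating stationarity gives
\begin{equation}\label{eq:stat}
e\cdot Av=\lambda_T\sum_{i\notin Z}\dot z_i\cdot D_iv\qquad(v\in V).
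\end{equation}
Thus $u$ is the minimizer in \eqref{eq:var} for $H$, so that $Au=Hw$ and
\begin{equation}\label{eq:energy}
w^\top(I-H)w=e\cdot w=\|e\|^2+Q(u),\qquad Q(u)=\lambda_T\sum_{i\notin Z}t_i\|\dot z_i\|^2 .
\end{equation}

\paragraph{Lower bound on $\tilde H$.}
We use $Pu$ as a trial vector in \eqref{eq:var}. For $i\notin\cL$, \eqref{eq:links} gives $t_i+\Delta\le3t_i^\delta$, and hence
\[
\frac{\delta^2\dot t_i^2}{(t_i^\delta)^3}\le\frac{27\Delta^2\dot t_i^2}{(t_i+\Delta)^3}=108\Delta\dot\rho_i^2 .
\]
It follows from \eqref{eq:hess} and \eqref{eq:good} that $\tilde Q(u)\le Q(u)+108\lambda_T\Delta\kappa^2$. Moreover, $\|u-Pu\|\le8\ell\Delta\kappa$, and $\tilde Q(v)\le16\lambda_T\|v\|^2/\Delta$ for every $v$. The triangle inequality now yields
\begin{align*}
\sqrt{w^\top(I-\tilde H)w}
&\le\sqrt{\|e\|^2+\tilde Q(u)}+\sqrt{\|A(u-Pu)\|^2+\tilde Q(u-Pu)}\\
&\le\sqrt{w^\top(I-H)w}+43\,\ell\kappa\sigma\sqrt\varepsilon .
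\end{align*}
Both quadratic forms are at most $1$, and $\ell\kappa\sigma\sqrt\varepsilon\le2\varepsilon^{1/8}$. Therefore $w^\top(H-\tilde H)w\le172\,\varepsilon^{1/8}$.

\paragraph{Upper bound on $\tilde H$.}
For any $v\in\tilde V$, completing squares gives
\begin{align*}
\|w-Av\|^2&\ge2e\cdot(w-Av)-\|e\|^2,\\
\tilde Q(v)&\ge\lambda_T\sum_{i\notin\cL}\bigl(2\dot z_i\cdot D_iv-t_i^\delta\|\dot z_i\|^2\bigr).
\end{align*}
Add these inequalities. The terms containing $v$ cancel by \eqref{eq:stat}, because $v\in V$ and $D_iv=0$ on $\cL$. Using $t_i^\delta\le t_i+\delta$ and \eqref{eq:energy}, we obtain
\[
w^\top(\tilde H-H)w\le\lambda_T\delta\kappa^2\le\sqrt\varepsilon .
\]

We have shown that $|w^\top(\tilde H-H)w|\le172\,\varepsilon^{1/8}$ for all unit $w\in W$. By the Courant--Fischer theorem, at most $2(j-1+N/\ell)$ eigenvalues exceed this bound in magnitude, and none exceeds $1$. Since $\varepsilon^{1/8}\le C/\log(1/\varepsilon)$, part (a) follows.

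\subsection{The softened system}
For part (b), let $F$ and $F^\delta$ be the two costs, so that $0\le F^\delta-F\le\lambda_T\delta N$. By optimality and the quadratic data term, both $F(\hat x^\delta)-F(\hat x)$ and $F^\delta(\hat x)-F^\delta(\hat x^\delta)$ are at least $\frac12\|A\hat x^\delta-A\hat x\|^2$. Adding gives
\[
\|A\hat x^\delta-A\hat x\|^2\le\lambda_T\delta N .
\]
For each pattern of $\hat x$ and each sign vector of $\hat x^\delta$, define restricted regular minimizers $x(y)$ and $x^\delta(y)$ as above. On their common domain take
\[
\Phi=\frac{Ax^\delta-Ax}{\sqrt{\lambda_T\delta}},\qquad \Phi'=\frac{H^\delta-H}{\sqrt{\lambda_T\delta}} .
\]
Lemma~\ref{lem:count} applies, with the additional equations $D_ix^\delta=\tau_iz_i^\delta$ and $\tau_i^2=\|D_ix^\delta\|^2+\delta^2$, where $\tau_i>0$. By \eqref{eq:choice}, $\sv_j(H^\delta-H)\le\varepsilon^{1/4}$. Hence $\|H^\delta-H\|_*\le j-1+M\varepsilon^{1/4}$, which completes the proof of Theorem~\ref{thm:upper}. \qed

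\section{The worst case in super-resolution imaging}
One might expect the error to be a power of $\Delta$, as it is without the TV. To see this, take $\lambda_T=0$ and standard Gaussian noise, and suppose that the minimizer is always unique. If $\hat x_i>0$, adding $t>0$ times the $i$th column of $A$ to $y$ simply adds $t$ to $\hat x_i$. Integration along this direction gives $\mathbb P(0<|\hat x_i|\le\theta)\le\|A\|\theta$. Killing one pixel changes the projection $H$ by rank one, so the expected total error of thresholding is at most $N\|A\|\theta$. With the TV, no such bound holds.

\begin{theorem}\label{thm:lower}
Let $\lambda_{\ell_1}=\lambda_T=1$, $0<\Delta\le\frac12$, $\Gamma\ge1$ and $\Lambda=\log(\Gamma/\Delta)$. Suppose that $\sqrt N\ge C\Lambda$ and $6\le M\le N$, and that $\xi$ has a density. There exist an image $x_0$, a matrix $A$ with $|A_{\mu i}|\le5$ and $\|A\|^2\le C\Lambda$, and
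\[
B\ge c\min\{M,N/\Lambda\}
\]
disjoint pairs $\{\mu,\mu'\}$ of measurements, such that the following hold with probability at least $\mathbb P(\|\xi\|_\infty\le\Gamma)-e^{-N}$.
\begin{enumerate}
\item[(a)] The minimizer is unique, $\|r\|_\infty\le\Gamma+1$, and $H_{\mu\mu}\le\frac12$ for all $\mu$. The value $\cE$ is within $e^{-N}$ of the literal LOO error, defined as half the sum of the squared LOO residuals.
\item[(b)] Let $\delta+\theta=\Delta$ and $\tilde x=\hat x$, with any admissible $K$. Then $\tilde H\preceq H$. For both members of each pair, $H_{\mu\mu}=\frac12$ and $\tilde H_{\mu\mu}\le\frac14$. Consequently,
\begin{equation}\label{eq:lower}
\sum_\mu|\tilde H_{\mu\mu}-H_{\mu\mu}|\ge\frac B2,
\qquad
\cE-\tilde\cE\ge\frac12\sum_{\{\mu,\mu'\}}(\xi_\mu-\xi_{\mu'})^2 .
\end{equation}
\end{enumerate}
\end{theorem}

For independent uniform noise on $[-1,1]$, take $\Gamma=1$. Then $\log(1/\varepsilon)$ is comparable to $\Lambda$ for small $\Delta$, and the last expression in \eqref{eq:lower} has mean $B/3$. Thus \eqref{eq:upper} with $\nu=0$, combined with the trivial bound $M$, is sharp up to constants. So is its consequence through \eqref{eq:cve}. For standard Gaussian noise, $\Gamma=2\sqrt{\log M}$ gives the same conclusion whenever $\log\log M=O(\log(1/\Delta))$.

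The construction folds an interval $k$ times using $O(k)$ pixels and only six measurements. Obtaining exponentially many pieces from a short convex program by folding is the idea of Ben-Tal and Nemirovski~\cite{BTN}; see also \cite{Yarotsky}. Kyng and Zhang~\cite{KZ} showed that TV matrices on general graphs can encode linear equations. Here the folds are realized by the minimizer of \eqref{eq:cost} on the ordinary pixel grid.

\subsection{A folding pattern}
A \emph{block} consists of $k$ copies of the following array, placed side by side and indexed by $s=0,\dots,k-1$:
\begin{equation}\label{eq:array}
\begin{array}{ccccccc}
\cdot&\cdot&h&h&2h'&h'&\cdot\\
h&h&\cdot&p&\cdot&h'&\cdot\\
\cdot&h&\cdot&\cdot&\cdot&h'&h'\\
\cdot&h&2g&g&2h'&\cdot&\cdot\\
\cdot&b&\cdot&q&\cdot&\cdot&\cdot\\
\cdot&a&\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&a&a&\cdot&\cdot&\cdot&\cdot\\
a&\cdot&a&a&a&a&a
\end{array}
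\end{equation}
In copy $s$ we put $h=h_s$, $h'=h_{s+1}$ and $c_s=4+2^{-s}$, together with
\[
b=\tfrac43c_sa,\qquad g=2c_sa-h,\qquad p=2(h-h'),\qquad q=2(g-h').
\]
The dots are zeros, and the block is surrounded by a zero margin. We call $p$ and $q$ the \emph{slack} pixels. The block also has one \emph{reservoir} pixel, away from all the others. Let $S$ consist of the labeled pixels and the reservoir. Let $\cJ$ be the set of TV terms containing at least two pixels of $S$.

Inspection of \eqref{eq:array} shows that each copy has three terms with three labeled pixels. Their gradients are
\[
(2h'-h)(1,-1),\qquad(2g-h)(1,\tfrac13),\qquad(2h'-g)(1,-1).
\]
Every other term in $\cJ$ contains a zero pixel and two fixed positive multiples of one variable. These terms connect the pixels carrying each variable into a tree, with $b$ belonging to the tree of $a$.

Suppose that
\begin{equation}\label{eq:range}
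a>0,\qquad 4a\le h_s\le(4+2^{1-s})a\quad(0\le s\le k),
\end{equation}
and that the slacks and the reservoir are nonnegative. Then every term meeting $S$ has $D_ix$ equal to a nonnegative multiple of a fixed unit vector $\bar z_i$. The multiple is positive for $i\in\cJ$. Set $\bar z_i=0$ for the other terms.

Conversely, an image supported on $S$ has the form \eqref{eq:array} exactly when $\bar z_i^\perp\cdot D_ix=0$ for all $i\in\cJ$. These equations are independent. Indeed, given one pixel for each of $a,h_0,\dots,h_k$, they determine the remaining labeled pixels one at a time.

Choose pixels $i_a$ and $i_h$ carrying $a$ and $h_0$, and select one slack in each copy. Setting the selected slack to zero imposes $h'=h$ or $h'=g$, and so determines $h_{s+1}$. Hence
\begin{equation}\label{eq:basis}
\bar z_i^\perp\cdot D_ix\ \ (i\in\cJ),\qquad\text{the $k$ selected slacks},\qquad x_{i_a},\qquad x_{i_h}
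\end{equation}
form a basis of the linear forms in the labeled pixels.

The recursion that we want the minimizer to follow is
\begin{equation}\label{eq:fold}
h_{s+1}=\min\{h_s,\ 2c_sa-h_s\}.
\end{equation}
For $a>0$ and $4<h_0/a<6$ it preserves \eqref{eq:range}. Except at finitely many values of $h_0/a$, exactly one slack in each copy is zero and the other is positive. The positive slack in the last copy equals
\begin{equation}\label{eq:last}
4|h_{k-1}-c_{k-1}a|=4|h_0-\beta a|\le2^{3-k}a,
\end{equation}
where $\beta$ depends only on which slacks vanish.

\subsection{Measurements and the exact solution}
Let $\varphi=\mathbf 1_S+\sum_iD_i^\top\bar z_i$. Let $d$ be the image with value $4^{-s}$ at one pixel carrying $h_s$, for $s=1,\dots,k$, and zero elsewhere. We measure each of the three quantities
\[
\omega x_{i_a},\qquad\omega x_{i_h},\qquad(\varphi+\eta d)\cdot x
\]
twice. The constants are
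\[
k=\lceil C_2\Lambda\rceil,\qquad \omega=\frac1{C_1k^3\Gamma},\qquad a_0=\frac{20\Gamma}{\omega}.
\]
Here $C_1$ is a large absolute constant, and $C_2$ is then chosen so that $2^{-k}a_0\le\Delta/100$. The parameter $\eta>0$ is chosen last.

Since $\sqrt N\ge C\Lambda$, we can place $B\ge c\min\{M,N/\Lambda\}$ blocks with disjoint margins and $6B\le M$. The remaining rows of $A$ are zero. The stated bounds on $A$ follow from $|\varphi_i|\le3+\sqrt2$ and the fact that a block has $O(k)$ pixels. The optimality conditions below can be checked block by block.

In each block, let $x_0$ follow \eqref{eq:array} and \eqref{eq:fold} with $a=a_0$ and $h_0=5a_0$, and give its reservoir the value $Cka_0$. Fix $\xi$ with $\|\xi\|_\infty\le\Gamma$. Let $\bar y_1,\bar y_2,\bar y_3$ be the averages of the three pairs of measurements. The values $a=\bar y_1/\omega$ and $h_0=\bar y_2/\omega$ satisfy
\[
|a/a_0-1|\le1/20,\qquad 4.7<h_0/a<5.4 .
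\]
For almost every $\xi$ this ratio is not exceptional. We select the slacks that vanish under \eqref{eq:fold}.

\paragraph{Subgradients.}
For $i\in\cJ$, let $z_i$ be $\bar z_i$ rotated by an unknown angle. For the other terms, let $z_i=\bar z_i$. Write $e_i$ for the coordinate vectors, and $i_s$ for the selected slack in copy $s$. On the labeled pixels, consider the equation
\begin{equation}\label{eq:dual}
\sum_{i\in\cJ}D_i^\top(z_i-\bar z_i)-\sum_{s=0}^{k-1}m_se_{i_s}-\alpha_1e_{i_a}-\alpha_2e_{i_h}=\eta d
\end{equation}
for the angles and the numbers $m_s,\alpha_1,\alpha_2$. Its linearization at zero is invertible by \eqref{eq:basis}. For small $\eta$ it therefore has a solution of size $O(\eta)$. The constants in estimates involving $\eta$ may depend on all the other parameters.

We claim that every $m_s$ is positive. Pair \eqref{eq:dual} with an image \eqref{eq:array} having $a=h_0=0$. The first sum contributes $O(\eta^2)$, and the selected slack in copy $s$ equals $2(\pm h_s-h_{s+1})$. Comparing the coefficients of $h_s$ gives
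\[
m_{s-1}=\pm m_s+\tfrac12\eta\,4^{-s}+O(\eta^2)\quad(1\le s\le k),\qquad m_k:=0 .
\]
Since $\sum_{s'>s}4^{-s'}\le4^{-s}/3$, we get $m_{s-1}\ge\frac13\eta\,4^{-s}-O(\eta^2)>0$.

Now define
\[
\zeta=\varphi+\eta d+\alpha_1e_{i_a}+\alpha_2e_{i_h}-\sum_iD_i^\top z_i .
\]
It equals $1-m_s\in(-1,1)$ at the selected slacks, equals $1$ on the rest of $S$, and is $O(\eta)$ outside $S$.

\paragraph{The minimizer.}
Let $\hat x$ be supported on $S$, vanish at the selected slacks, and satisfy $z_i^\perp\cdot D_i\hat x=0$ for $i\in\cJ$. Require also that the three pairs of residuals have sums $\alpha_1/\omega$, $\alpha_2/\omega$ and $1$. For small $\eta$, these linear equations have a unique solution by \eqref{eq:basis}, the last equation determining the reservoir.

As $\eta\to0$, the labeled pixels converge to the image given by \eqref{eq:array} and \eqref{eq:fold}. They contribute $O(ka_0)$ to the third measurement, so the reservoir stays positive. Thus, for small $\eta$, the vector $\zeta$ is a subgradient of $\|\cdot\|_1$ at $\hat x$, and each $z_i$ is a subgradient of the Euclidean norm at $D_i\hat x$. By construction, $A^\top r=\zeta+\sum_iD_i^\top z_i$. Hence $\hat x$ is a minimizer.

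Any other minimizer has the same residual and admits the same subgradients. It then vanishes wherever $|\zeta_i|<1$, and its gradients are parallel to the $z_i$ on $\cJ$. It therefore solves the same linear equations, which proves uniqueness.

The space $V$ consists of the images supported on the positive pixels of $\hat x$. By \eqref{eq:basis}, the three measured quantities take arbitrary values on $\{u\in V:Q(u)=0\}$. Hence $H$ is the orthogonal projection onto the range of $A$. This gives $\tilde H\preceq H$, and $H_{\mu\mu}=\frac12$ on every nonzero row.

For two copies $\mu,\mu'$ of a measurement, we have
\[
2r_\mu=\xi_\mu-\xi_{\mu'}+\chi+O(\eta),
\]
where $\chi=1$ for the third quantity and $\chi=0$ otherwise. In particular, $|r_\mu|\le\Gamma+1$. If $\mu$ is left out, the same construction applies, with $y_{\mu'}$ in place of the average and the residual of $\mu'$ in place of the sum. The LOO residual is then $\xi_\mu-\xi_{\mu'}+\chi+O(\eta)=2r_\mu+O(\eta)$. This proves (a) for small $\eta$.

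\subsection{Failure of the computed formula}
Let $i_*$ be the positive slack of the last copy. For $u\in V$, put $\Sigma=\sum_{i\in\cJ}|\bar z_i^\perp\cdot D_iu|$. We follow the trees in \eqref{eq:array}, now allowing a defect in each equation. Every pixel labeled $a$ has value $u_{i_a}+O(\Sigma)$. Each copy sends its incoming value $h$ to $h+O(\Sigma)$ or to $2c_su_{i_a}-h+O(\Sigma)$. The slopes are $\pm1$, so the errors add, and
\[
u_{i_*}=\pm4(u_{i_h}-\beta u_{i_a})+O(k\Sigma)
\]
with an absolute implied constant. By \eqref{eq:last}, $\beta>4.5$.

This identity bounds the coefficients of $u_{i_*}$ in the basis \eqref{eq:basis}. They change by $O(\eta)$ when $\bar z_i$ is replaced by $z_i$. Since $|\cJ|=O(k)$, the Cauchy--Schwarz inequality gives a number $\beta'\ge4$ such that
\begin{equation}\label{eq:rigid}
(u_{i_h}-\beta'u_{i_a})^2\le C\Bigl(u_{i_*}^2+k^3\sum_{i\in\cJ}(z_i^\perp\cdot D_iu)^2\Bigr)\qquad(u\in V).
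\end{equation}

Now let $u\in\tilde V\subset V$. Every term has $t_i^\delta(\hat x)\le Ca_0$, and $D_iu=0$ on the linked terms. By \eqref{eq:hess}, the sum in \eqref{eq:rigid} is at most $Ca_0\tilde Q(u)$.

The term based at $i_*$ has $D_{i_*}u=-u_{i_*}(1,1)$. It also has $t_{i_*}(\hat x)\le\Delta/2$, by \eqref{eq:last} and the choice of $k$. If this term is linked, then $u_{i_*}=0$. If it is not linked, then $\theta<t_{i_*}(\hat x)$, so $\delta\ge\Delta/2\ge t_{i_*}(\hat x)$. In that case its softened Hessian is at least $I/(3\delta)$. In both cases, $u_{i_*}^2\le\tilde Q(u)$.

The right side of \eqref{eq:rigid} is therefore at most $Ck^3a_0\tilde Q(u)$. For large $C_1$ this is at most $\omega^{-2}\tilde Q(u)$. Let $\mu$ be either of the rows measuring $\omega x_{i_a}$. Optimizing the scale of $u$ in \eqref{eq:var} gives
\[
\tilde H_{\mu\mu}=\sup_{u\in\tilde V\setminus\{0\}}\frac{\omega^2u_{i_a}^2}{\|Au\|^2+\tilde Q(u)}
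\le\sup_{v\in\R}\frac1{2+2v^2+(v-\beta')^2}
=\frac1{2+\frac23\beta'^2}<\frac14 .
\]
These rows form the $B$ pairs in the theorem. Each of them contributes at least $\frac12(4-\frac{16}9)r_\mu^2\ge r_\mu^2$ to $\cE-\tilde\cE$, and the other rows contribute nonnegatively. Since $r_\mu-r_{\mu'}=\xi_\mu-\xi_{\mu'}$, we obtain \eqref{eq:lower}.

We have proved (a) and (b) for almost every $\xi\in[-\Gamma,\Gamma]^M$ and all sufficiently small $\eta$, depending on $\xi$. Because $\xi$ has a density, a single small $\eta$ works outside a subset of probability at most $e^{-N}$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Conclusion}
We have determined the worst-case effect of the two tuning constants in the accelerated CV formula of \cite{OIAK}. Under the assumptions of Theorem~\ref{thm:upper}, and with an exact solution, the mean error in the leverages is at most $\gamma$ with high probability once $\log(1/\varepsilon)\ge CN/(\gamma M)$. The clusters need not be identified correctly, and the constants need not shrink when $N$ and $M$ grow in proportion. For small $\gamma$ and within the range of Theorem~\ref{thm:lower}, this number of digits is also necessary up to a constant factor. The requirement thus becomes more severe as the pixel grid is refined for fixed data.

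The absolute constants in our upper bound are large, so it does not certify a particular setting such as $\delta=10^{-4}$. The matrix in our lower bound is specially designed. Whether denoising or partial Fourier measurements admit a polynomial rate that is uniform in the image size remains open.

\begin{thebibliography}{99}
\bibitem{ROF} Rudin LI, Osher S, Fatemi E. Nonlinear total variation based noise removal algorithms. Physica D. 1992;60:259--268.
\bibitem{OK} Obuchi T, Kabashima Y. Cross validation in LASSO and its acceleration. J Stat Mech. 2016;053304.
\bibitem{OIAK} Obuchi T, Ikeda S, Akiyama K, Kabashima Y. Accelerating cross-validation with total variation and its application to super-resolution imaging. arXiv:1611.07197.
\bibitem{RM} Rahnama Rad K, Maleki A. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. J R Stat Soc B. 2020;82:965--996.
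\bibitem{Auddy} Auddy A, Zou H, Rahnama Rad K, Maleki A. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. AISTATS 2024. arXiv:2310.17629.
\bibitem{Bellec1} Bellec PC. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624.
\bibitem{Lin} Lin H, Liu S, Maleki A, Mirrokni V, Shang C, Woodruff DP, Yang H, Zhang W. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.
\bibitem{Bellec2} Bellec PC. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
\bibitem{Vaiter} Vaiter S, Deledalle C, Fadili J, Peyr\'e G, Dossal C. The degrees of freedom of partly smooth regularizers. arXiv:1404.5557.
\bibitem{Wang} Wang S, Zhou W, Maleki A, Lu H, Mirrokni V. Approximate leave-one-out for high-dimensional non-differentiable learning problems. arXiv:1810.02716.
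\bibitem{Milnor} Milnor J. On the Betti numbers of real varieties. Proc Amer Math Soc. 1964;15:275--280.
\bibitem{YC} Yomdin Y, Comte G. Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834. Springer; 2004.
\bibitem{Lueck} L\"uck W. Approximating $L^2$-invariants by their finite-dimensional analogues. Geom Funct Anal. 1994;4:455--481.
\bibitem{BTN} Ben-Tal A, Nemirovski A. On polyhedral approximations of the second-order cone. Math Oper Res. 2001;26:193--205.
\bibitem{Yarotsky} Yarotsky D. Error bounds for approximations with deep ReLU networks. Neural Networks. 2017;94:103--114.
\bibitem{KZ} Kyng R, Zhang P. Hardness results for structured linear systems. FOCS 2017.
\end{thebibliography}

\end{document}
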